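# THE POSE AS A SIDE CHANNEL: SHARP LIMITS OF POSE REFINEMENT IN AUTOENCODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shape autoencoders (AEs) can be trained and tested with each input rotated to minimize its own reconstruction loss. We ask how much accuracy a rotation by at most $\delta$ can buy. Consider a $d$-dimensional family of synchronized shapes and $k<d$ latent coordinates. At fixed poses, every continuous AE has worst-case error bounded away from zero. With pose refinement, we prove that the least product of encoder and decoder Lipschitz constants achieving error $\varepsilon$ is, up to constant factors,
$$\varepsilon^{-a}+\frac{1+\varepsilon^{1-a}}{\delta},\qquad a=\frac{d-k}{k}.$$
Thus a vanishing rotation gives an AE the rate of an optimal decoder with freely chosen codes, and the transition is abrupt exactly when $d\le 2k$. A frozen generic encoder obeys the same law locally, also in mean square, with $a=(d-k)/\min(k,3)$. For $k\ge2$ and fixed $\delta$, a suitable AE attains the optimal rate by gradient flow from the synchronized pose. For $k=1$ and $d\ge3$, descent through small angles cannot make the error small.

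## 1 INTRODUCTION

An AE for 3D shapes must receive each shape in some orientation. CanonAE (Anonymous, 2027) makes this orientation a variable of the learning problem. It synchronizes a collection geometrically and then minimizes
$$\sum_i D\big(R_iS_i,\;g(e(R_iS_i))\big)\tag{1}$$
over an encoder $e$, a decoder $g$, and one rotation $R_i$ per shape $S_i$, where $D$ is a reconstruction discrepancy. Test poses are also refined with this loss. Its analysis gives conditions under which refinement moves the poses little, and its experiments report median changes of about four degrees during training.

This leads to our question: how much reconstruction accuracy can a small pose change buy? Since $R_i$ is chosen with knowledge of $S_i$, it can tell the encoder things about $S_i$ that no continuous encoder could compute by itself.

Without a regularity constraint, the effect is unlimited. Let $\psi$ map a Cantor subset of $[0,\delta]$ continuously onto the shape family, and let $Q_t$ be the rotation by angle $t$ about a fixed axis. Set $e(Q_tx)=t$ and $g(t)=Q_t\psi(t)$. For small $\delta$, under the assumptions of Sec. 3.1, both maps are well defined and extend continuously. Every shape then has a pose with zero loss, although the single latent coordinate measures only an angle.

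We therefore measure the cost of an AE by its Lipschitz constants. For a family $\Sigma$ of synchronized shapes, with $\theta(R)$ the rotation angle, define
$$\mathrm{err}_\delta(x)=\min_{\theta(R)\le\delta}\|Rx-g(e(Rx))\|,\qquad L^*(\varepsilon,\delta)=\inf\Big\{\mathrm{Lip}(e)\,\mathrm{Lip}(g):\ \sup_{x\in\Sigma}\mathrm{err}_\delta(x)\le\varepsilon\Big\}.\tag{2}$$
The product is unchanged by rescaling the latent space.

We determine $L^*$ up to constants, uniformly in both arguments, for every latent dimension below the dimension of $\Sigma$ (Theorem 1). We then show that the effect survives when the encoder is frozen, with a rate limited by the three dimensions of $\mathrm{SO}(3)$ (Theorem 2). It also survives when pose search is replaced by gradient flow, provided there are at least two latent coordinates (Theorem 3).

## 2 Related Works

**Canonicalization.** Kaba et al. (2023) learn canonical poses, and Lindner et al. (2026) search for them at test time. Dym et al. (2024) prove obstructions to continuous canonicalization, while Sverdlov et al. (2026) study its generalization. CanonAE bounds the pose displacement predicted by a local quadratic model. We bound the accuracy that a given displacement makes possible. To our knowledge, this trade-off has not been studied.

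**Limits of autoencoders.** Manifold widths (DeVore et al., 1989) and stable manifold widths (Cohen et al., 2022) measure the best continuous and Lipschitz AEs on fixed inputs. Kvalheim & Sontag (2024; 2025) give positive lower bounds on worst-case error for $k<d$, and for closed manifolds with $k=d$. Lipschitz widths (Petrova & Wojtaszczyk, 2021) discard the encoder, as auto-decoders do (Park et al., 2019), and can be much smaller. These results describe the two ends of our problem. For Lipschitz cost $L$, we extend the fixed-input barrier to angles of order $1/L$, show that it ends there, and determine the whole transition to the encoder-free rate. Our lower bound combines the usual entropy count with the waist inequality of Gromov (2003).

**Side information.** Signaling through small perturbations goes back to Witsenhausen (1968), and Chu et al. (2017) observed hidden signals under cycle-consistency losses. Our lattice code adapts quantization index modulation (Chen & Wornell, 2001). Rearranging digits to change dimension is classical; see Shchepin (2010) for related Hölder maps between cubes. The closest mechanism is that of Krieg et al. (2024), who evade the Borsuk–Ulam theorem by adaptively finding a color and then measuring a cell of that color. We let the pose supply the color. With arbitrary cell labels, this idea costs $\varepsilon^{-a-2}$ at fixed $\delta$. Our codes give the optimal $\varepsilon^{-a}$ and the optimal dependence on $\delta$.

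## 3 Pose Refinement and AE Accuracy

We state the assumptions (Sec. 3.1) and then treat trained encoders (Sec. 3.2), frozen encoders (Sec. 3.3), and local refinement (Sec. 3.4). Proofs appear in App. A–D.

### 3.1 Assumptions

Shapes are vectors in $\mathbb R^N$, on which $\mathrm{SO}(3)$ acts by a continuous orthogonal representation. Spherical harmonic coefficients are an example. An AE consists of maps $e:\mathbb R^N\to\mathbb R^k$ and $g:\mathbb R^k\to\mathbb R^N$. We write $R_\omega=\exp([\omega]_\times)$ for the rotation with axis-angle vector $\omega\in\mathbb R^3$.

1. *Regular family.* The set $\Sigma\subset\mathbb R^N$ is bi-Lipschitz homeomorphic to a finite simplicial complex of dimension $d$. This includes compact smooth submanifolds.
2. *Locally determined poses.* There are $\kappa>0$ and $\theta_0\in(0,1]$ such that $\|Qx-y\|\ge\kappa\,\theta(Q)$ whenever $x,y\in\Sigma$ and $\theta(Q)\le\theta_0$.

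Assumption 2 permits discrete symmetries. It holds after nondegenerate alignment to a common template (App. A.1), which is the form taken by complete-graph synchronization under squared loss.

Positive constants $c,C,\varepsilon_0$, and those implicit in $\asymp$, depend only on $\Sigma$, the representation, and $k$ unless stated otherwise. Averages and null sets refer to $d$-dimensional volume. Put
$$\Gamma_a(\varepsilon,\delta)=\varepsilon^{-a}+\frac{1+\varepsilon^{1-a}}{\delta}.$$

### 3.2 Trained Encoders

**Theorem 1 (Value of a pose adjustment)** *Under Assumptions 1–2, let $1\le k<d$ and $a=(d-k)/k$. For all $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le\pi$,*
$$\boxed{L^*(\varepsilon,\delta)\asymp\Gamma_a(\varepsilon,\delta).}\tag{3}$$
*The upper bound uses at most $C$ candidate rotations, all about one axis and common to all shapes.*

The term $\varepsilon^{-a}$ is necessary even if each shape may choose any rotation and any code in the unit ball. It is also necessary for root-mean-square error (App. A.2). Equation (3) shows that the angle needed to reach this encoder-free rate on every shape has order
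$$\delta_*=\varepsilon^{\min(1,a)}.$$

At a large fixed cost $L$, the worst-case error exceeds $\varepsilon_0$ whenever $\delta\le c/L$. Once $\delta\ge C/L$, the optimal error has order
$$L^{-k/(d-k)}\quad\text{if }d\le2k,\qquad\qquad L^{-k/(d-k)}+(L\delta)^{-k/(d-2k)}\quad\text{if }d>2k.$$
For $d\le 2k$, a constant-factor increase in the permitted angle therefore takes the error from order one to its final order.

### 3.3 Frozen Encoders

Now fix a $C^1$ encoder and optimize only the decoder and the poses. Suppose that $\Sigma$ is a $d$-dimensional $C^1$ submanifold near $x_0$. Call $e$ *regular at $x_0$* if $e|_\Sigma$ has rank $k$ there and $\omega\mapsto e(R_\omega x_0)$ has rank $\min(k,3)$ at zero. Almost every linear encoder is regular at $x_0$.

**Theorem 2 (Frozen encoder)** *Under Assumptions 1–2, let $1\le k<d$ and let $e$ be regular at $x_0$. There are a $d$-dimensional patch $\Sigma_0\ni x_0$ and $\delta_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le\delta_0$, the infimum of $\mathrm{Lip}(g)$ over decoders with $\mathrm{err}_\delta\le\varepsilon$ on $\Sigma_0$ has order*
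$$\boxed{\Gamma_a(\varepsilon,\delta),\qquad a=\frac{d-k}{\min(k,3)}.}\tag{4}$$
*The same holds if only the root-mean-square error on $\Sigma_0$ must be at most $\varepsilon$. Constants may depend on $e$ and $x_0$.*

For $k\le3$, an untrained linear encoder is therefore locally optimal up to constants. For $k>3$, the pose can steer only three latent directions of a frozen encoder, and training the encoder improves the exponent.

### 3.4 Local Refinement

The minimum in Eq. (2) is taken over a ball of rotations. Local refinement instead descends the pose loss
$$\ell_x(\omega)=\tfrac12\|R_\omega x-g(e(R_\omega x))\|^2,\qquad \dot\omega=-\nabla\ell_x(\omega),\quad\omega(0)=0.\tag{5}$$

**Theorem 3 (Refinement by descent)** *Under Assumptions 1–2, the following hold.*

*(a) Let $2\le k<d$ and fix $\delta>0$. For every sufficiently small $\varepsilon$, there is an AE with*
$$\mathrm{Lip}(e)\,\mathrm{Lip}(g)\le C_\delta\,\varepsilon^{-(d-k)/k}$$
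*such that, for almost every $x\in\Sigma$, the flow (5) reaches error at most $\varepsilon$ within time $C_\delta\log(1/\varepsilon)$. Until then, $|\omega|\le\delta$ and $\ell_x$ is smooth near the trajectory. The power of $\varepsilon$ is optimal.*

*(b) Let $k=1$ and $d\ge3$. There is $\eta_0>0$ such that no continuous AE has the following property: almost every shape admits a continuous pose path that starts at the identity, stays within angle $\eta_0$, has nonincreasing loss, and ends with error at most $\eta_0$.*

## 4 Coding through Rotations

The construction for Theorem 1 has three stages. First, we map $\Sigma$ to $\mathbb R^k$ by a Lipschitz map and round the result to a lattice of spacing $h\le\delta$. Second, we store the remaining information about the shape as an offset within its lattice cell, using a rearrangement of digits. Third, we divide the shapes into boundedly many colors, on each of which this discontinuous code is Lipschitz. Each color is rotated by its own angle of order $h$. The jumps of the code also have order $h$, so the code becomes a Lipschitz function of the rotated shape.

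For Theorem 2, the pose moves the output of the frozen encoder onto the desired codeword. For Theorem 3(a), we join the codewords by a tree in latent space. The encoder reveals more digits as the pose approaches the rotation assigned to the shape's color, and the remaining pose mismatch keeps the gradient pointing inward.

## 5 Consequences for Evaluation

The gain in worst-case error requires poses that jump as the shape varies. Suppose that $k<d$ and the selected pose $R(x)$ is continuous, with angle at most $\theta_0/2$. Then $x\mapsto e(R(x)x)$ has a fiber of diameter at least $c$ by Lemma A.3. By Lemma A.1, some shape has error at least $c$. This applies whenever the pose loss of every shape has a unique minimizer in the permitted ball, since unique minimizers depend continuously on $x$.

A histogram of small pose changes therefore does not establish that refinement had a small effect on reconstruction. Reporting test error both before and after refinement measures that effect directly. Our theorems concern what the objective permits. They do not show that the networks trained in CanonAE use this mechanism.

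## 6 Conclusions and Future Work

A pose chosen by reconstruction loss can supply the discontinuous decisions that a continuous encoder cannot make. We determined the resulting trade-off between accuracy, angle, and Lipschitz cost for trained and frozen encoders. With at least two latent coordinates, gradient flow can attain the optimal rate at a fixed angle.

Our constants grow at least exponentially with dimension and are not optimized. We have not determined the dependence on $\delta$ for gradient flow, or for the mean-square error of trained encoders below $\delta_*$. Whether ordinary training finds such codes is also open.

## A Lower Bound for Trained Encoders

Throughout, $\Delta$ denotes the difference between the values of a quantity at two points, and $\mathbf 1$ is the all-ones vector. Norms are Euclidean unless marked. Fix a bi-Lipschitz copy $\Sigma_\square\subset\Sigma$ of $[0,1]^d$.

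### A.1 Preliminaries

**Lemma A.1 (Shape and pose separate)** *If $x,x'\in\Sigma$ and $\theta(R^\top R')\le\theta_0$, then*
$$\|Rx-R'x'\|\asymp\|x-x'\|+\theta(R^\top R').$$
*In particular, $(x,\omega)\mapsto R_\omega x$ is bi-Lipschitz for $|\omega|\le\theta_0/2$. Moreover, $\|x\|\ge c$ on $\Sigma$.*

*Proof.* Put $Q=R^\top R'$. The representation is smooth, so $\|Qx'-x'\|\le C\theta(Q)$. This gives the upper bound and $\|Qx'-x\|\ge\|x-x'\|-C\theta(Q)$. Combining the latter with Assumption 2 gives the lower bound. Taking $y=x$ in Assumption 2 gives $2\|x\|\ge\kappa\theta_0$. □

We now verify the template example of Sec. 3.1. Suppose that the identity is a nondegenerate critical point of $R\mapsto\|Rx-\mu\|^2$ for every $x$ in the compact set $\Sigma$. Let $A_1,A_2,A_3$ generate the representation. The linear map $\lambda(y)=(\langle A_iy,\mu\rangle)_i$ vanishes on $\Sigma$. The derivative of $\lambda(R_\omega x)$ at zero is $(\langle A_iA_jx,\mu\rangle)_{ij}$. This matrix is symmetric because commutators of generators are linear combinations of generators. It therefore equals the invertible Hessian of $\langle R_\omega x,\mu\rangle$. Compactness gives $|\lambda(R_\omega x-y)|\ge c|\omega|$ for $x,y\in\Sigma$ and small $\omega$, which implies Assumption 2.

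**Lemma A.2 (Approximate extension)** *Suppose a bounded family of pairs $(z_\alpha,y_\alpha)$ in Euclidean spaces satisfies $\|\Delta y\|\le M|\Delta z|+\eta$. Then some globally defined $CM$-Lipschitz map $f$ satisfies $\|f(z_\alpha)-y_\alpha\|\le C\eta$ for all $\alpha$.*

*Proof.* Use McShane's formula $f_i(z)=\inf_\alpha(y_{\alpha,i}+M|z-z_\alpha|)$ in each coordinate. It is $M$-Lipschitz, and $y_{\alpha,i}-\eta\le f_i(z_\alpha)\le y_{\alpha,i}$. □

We use the Gaussian waist inequality (Gromov, 2003; Klartag, 2017, Theorem 1.1). For $1\le k\le d$, every continuous map $\mathbb R^d\to\mathbb R^k$ has a fiber $F$ with $\gamma_d(F+r\mathbb B^d)\ge\gamma_k(r\mathbb B^k)$ for all $r>0$. Here $\gamma_n$ is the standard Gaussian measure and $\mathbb B^n$ is the unit ball.

**Lemma A.3 (Large fiber)** *For $k<d$, every continuous map $\Sigma_\square\to\mathbb R^k$ has a fiber $F$ that cannot be covered by fewer than $cr^{k-d}$ sets of diameter $r$, for any $0<r\le1$. In particular, $\operatorname{diam}F\ge c$.*

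*Proof.* Identify $\Sigma_\square$ with the cube. The coordinatewise Gaussian distribution function is 1-Lipschitz and sends $\gamma_d$ to Lebesgue measure on the cube. Precomposing with it gives a fiber with $\mathrm{vol}(F+r\mathbb B^d)\ge cr^k$. A cover by $n$ sets of diameter $r$ bounds this volume by $Cnr^d$. □

**Lemma A.4 (Counting codes)** *Let $g$ be $L$-Lipschitz and $A\subset\Sigma$. Suppose that each $x\in A$ has a rotation $R$ and a code $z$ in a fixed ball of radius $r$ with $\|Rx-g(z)\|\le\varepsilon$. Then $A$ is covered by $C(1+Lr/\varepsilon)^k$ sets of diameter $C\varepsilon$.*

*Proof.* Cover the ball by $C(1+Lr/\varepsilon)^k$ sets on which $g$ varies by at most $\varepsilon$. Cover $\mathrm{SO}(3)$ by $C$ sets of angular diameter at most $\theta_0$. Two shapes assigned to the same pair of sets satisfy $\|Rx-R'x'\|\le3\varepsilon$. Apply Lemma A.1. □

### A.2 Proof of the lower bound in Theorem 1

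Rescale the latent space so that $\mathrm{Lip}(e)\le1$ and $\mathrm{Lip}(g)\le L$, where $L$ is the original product. If $e$ is constant, take $g$ constant as well.

**Step 1: All shapes.** All codes lie in a ball of radius $C$. Lemma A.4 and a volume comparison on $\Sigma_\square$ give $(1+CL/\varepsilon)^k\ge c\varepsilon^{-d}$. For small $\varepsilon$, this yields $L\ge c\varepsilon^{-a}$.

This step uses only boundedness of the codes and error $C\varepsilon$ on half of $\Sigma_\square$. It therefore applies to freely chosen codes and, by Markov's inequality, to root-mean-square error.

**Step 2: One fiber.** Let $F$ be the fiber of $e$ given by Lemma A.3. After rotations by at most $\delta$, its codes lie in a ball of radius $C\delta$. Lemmas A.3 and A.4 give $(1+CL\delta/\varepsilon)^k\ge c\varepsilon^{k-d}$. Hence $L\delta\ge c\varepsilon^{1-a}$.

**Step 3: Two shapes.** Take $x,x'\in F$ with $\|x-x'\|\ge c$, and let $R,R'$ be their optimal poses. If $\delta\le\theta_0/2$, Lemma A.1 gives
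$$c\le\|Rx-R'x'\|\le2\varepsilon+CL\delta.$$
Thus $L\delta\ge c$ for small $\varepsilon$. For larger $\delta$, this follows from Step 1. The three bounds give $L\ge c\,\Gamma_a$. □

## B Upper Bound for Trained Encoders

### B.1 Rearranging digits

For integers $n\ge1$ and $B\ge2$, define the linear map
$$D_{n,B}(\alpha)=\sum_i\alpha_i\,B^{-\lceil i/n\rceil}\,\mathbf e_{i\bmod n}\in\mathbb R^n,$$
where the standard basis is indexed modulo $n$. It distributes a list of digits cyclically among $n$ coordinates. For $n_2\le n_1$ and $1\le i\le n_1n_2$,
$$0\le\lceil i/n_2\rceil-\lceil i/n_1\rceil\le n_1-n_2.\tag{6}$$
The second inequality follows from $\lfloor(n_1n_2-i)/n_2\rfloor\ge\lfloor(n_1n_2-i)/n_1\rfloor$.

**Lemma B.1** *Let $1\le n_2\le n_1$ and $0<\eta\le1$. There are a map $f:[0,1)^{n_1}\to[0,1)^{n_2}$ and a partition of its domain into at most $C$ classes such that, within each class,*
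$$|\Delta f|\le C|\Delta u|,\qquad|\Delta u|\le C\eta^{1-n_1/n_2}|\Delta f|+C\eta.$$
*Here $u$ is the argument of $f$, and $C$ depends only on $n_1,n_2$.*

*Proof.* Choose an even integer $B\in[\eta^{-1/n_2},3\eta^{-1/n_2}]$. Expand each coordinate to $n_2$ digits in base $B$:
$$u=D_{n_1,B}(\alpha)+B^{-n_2}r,\qquad\alpha\in\{0,\dots,B-1\}^{n_1n_2},\quad r\in[0,1)^{n_1}.$$
Set $f(u)=D_{n_2,B}(\alpha)$. The class of $u$ records whether each digit, and each coordinate of $r$, lies in the lower or upper half of its range.

Within a class, digits differ by at most $B/2-1$ and remainders by at most $1/2$. By backward induction, all terms after the $l$th digit of a coordinate contribute at most $B^{-l}/2$ to its difference. The first differing digit therefore dominates. With $M_n=\max_i|\Delta\alpha_i|B^{-\lceil i/n\rceil}$, we obtain
$$\tfrac12M_{n_1}\le|\Delta u|_\infty\le CM_{n_1}+\eta,\qquad\tfrac12M_{n_2}\le|\Delta f|_\infty\le CM_{n_2}.\tag{7}$$
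Equation (6) gives $M_{n_2}\le M_{n_1}\le B^{n_1-n_2}M_{n_2}$, which proves both claims. □

### B.2 The lattice code

**Lemma B.2** *Let $p,q\ge1$, $a=q/p$, $0<\varepsilon\le1$, and $0<h\le\varepsilon^{\min(1,a)}$. Put $\Lambda=1+\varepsilon^{1-a}$. Fix a finite partition of a set $S$ and a map $u=(b,w):S\to[0,1)^p\times[0,1)^q$. There are a coloring $j:S\to\{0,\dots,m-1\}$ refining the partition, with $m\le C$, and a map $Z:S\to\mathbb R^p$ such that:*

1. *$|Z-b|\le Ch$ everywhere;*
2. *$|\Delta Z|\le C|\Delta u|$ for pairs of the same color;*
3. *$|\Delta u|+1_{\{\Delta j\ne0\}}\le C(\Lambda/h)|\Delta Z|+C\varepsilon$ for all pairs.*

*The constants depend only on $p$, $q$, and the size of the partition.*

*Proof.* Write $b=h(v+\beta)$ with $v\in\mathbb Z^p$ and $\beta\in[0,1)^p$. We first construct $P\in[0,1)^p$ and boundedly many classes such that pairs with the same $v$ and the same class satisfy
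$$h|\Delta P|\le C|\Delta u|,\qquad|\Delta u|\le C\Lambda|\Delta P|+C\varepsilon.\tag{8}$$

If $q\ge p$, apply Lemma B.1 with $(n_1,n_2,\eta)=(q,p,\varepsilon)$ and put $P=f(w)$. Since $|\Delta b|\le Ch\le C\varepsilon$, Eq. (8) follows.

If $q<p$, apply it with $(n_1,n_2,\eta)=(p,p-q,\varepsilon^{1-a})$ and put $P=(w,f(\beta))$. The first inequality follows from $h|\Delta\beta|=|\Delta b|$. The second follows from $h\le\varepsilon^a$, since
$$|\Delta b|\le Ch\varepsilon^{-a}|\Delta f|+Ch\varepsilon^{1-a}\le C|\Delta f|+C\varepsilon.$$

Let the color record the piece of the partition, the class, and $v\bmod2$. Define
$$Z=h\Big(v+\frac jm\mathbf 1+\frac P{2m}\Big).$$
Property 1 is immediate. For pairs with equal $(v,j)$, Eq. (8) gives properties 2 and 3.

For pairs with unequal $(v,j)$, the vectors $v+(j/m)\mathbf 1$ are distinct points of $m^{-1}\mathbb Z^p$. Hence $|\Delta Z|\ge h/(2m)$, which gives property 3. If such a pair has the same color, then $\Delta v$ is a nonzero even vector and $|\Delta b|\ge h$. Property 2 then follows from property 1. □

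### B.3 Proof of the upper bound in Theorem 1

**Step 1: Coordinates.** Send the vertices of the complex to points in general position in $[0,\frac12]^k$, and extend affinely on each simplex. This gives a Lipschitz map $b:\Sigma\to[0,1)^k$. On each simplex, the kernel of its linear part has dimension at most $d-k$. Choose there an affine map $w$ into $[0,1)^{d-k}$ that makes $u=(b,w)$ injective. Partition $\Sigma$ into open simplices. Then $|\Delta u|\asymp\|\Delta x\|$ on each piece.

**Step 2: Poses.** Apply Lemma B.2 with $p=k$, $q=d-k$, and
$$h=\min\{\delta,\theta_0,\varepsilon^{\min(1,a)}\}.$$
Since $\Lambda\varepsilon^{-\min(1,a)}\le2\varepsilon^{-a}$, we have $\Lambda/h\le C\Gamma_a$. Let $\hat x$ be $x$ rotated about a fixed axis by the angle $hj(x)/m$. Lemma A.1 gives
$$\|\Delta\hat x\|\asymp\|\Delta x\|+h\,1_{\{\Delta j\ne0\}}.$$

**Step 3: Encoder and decoder.** For equal colors, property 2 gives $|\Delta Z|\le C\|\Delta\hat x\|$. For different colors, property 1 gives $|\Delta Z|\le|\Delta b|+Ch\le C\|\Delta\hat x\|$. By Lemma A.2 with $\eta=0$, some $C$-Lipschitz encoder satisfies $e(\hat x)=Z(x)$.

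Property 3 gives $\|\Delta\hat x\|\le C(\Lambda/h)|\Delta Z|+C\varepsilon$ for all pairs. By Lemma A.2, some $C\Gamma_a$-Lipschitz decoder satisfies $\|g(Z(x))-\hat x\|\le C\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ changes $\Gamma_a$ by a bounded factor and completes the proof. □

**Larger latent spaces.** If $k\ge d$, the map $b$ is injective on each simplex. Taking $P=\beta$ and $h=\min(\delta,\theta_0)$ in the same construction gives zero error at cost $C/\delta$. Pose refinement therefore also removes the obstruction for closed manifolds at $k=d$.

## C Frozen Encoders

We prove Theorem 2. Put $p=\min(k,3)$, $q=d-k$, and $a=q/p$.

**Step 1: Coordinates.** Translate the latent space so that $e(x_0)=0$. Order its coordinates so that the first $p$ have a surjective pose derivative at $x_0$. Choose a $p$-dimensional subspace $\Omega\subset\mathbb R^3$ on which that derivative is invertible.

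The submersion theorem gives a parametrization $\varphi$ with $\varphi(0)=x_0$ and variables $u=(b,b',w)\in\mathbb R^p\times\mathbb R^{k-p}\times\mathbb R^q$, such that $e(\varphi(u))=(b,b')$. Let $H(u,\omega)=e(R_\omega\varphi(u))$, and let $H_1$ denote its first $p$ coordinates. Consider
$$\Phi_1=(u,H_1),\quad\Phi_2=(b,w,H)\quad\text{on }\mathbb R^d\times\Omega,\qquad\Phi_3=(H,w,\omega)\quad\text{on }\mathbb R^d\times\mathbb R^3.$$
The derivatives of $\Phi_1$ and $\Phi_3$ at zero are block triangular and invertible. A kernel vector of the derivative of $\Phi_2$ has $\dot b=\dot w=0$. Its $H_1$ component then forces $\dot\omega=0$, and the remaining components force $\dot b'=0$. All three maps are therefore bi-Lipschitz diffeomorphisms near zero.

Take $\Sigma_0=\varphi([0,\sigma]^d)$. Choose $\sigma<1$ and $\delta_0\le\theta_0/4$ small enough that all points below lie in these neighborhoods.

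**Step 2: Upper bound.** Apply Lemma B.2 to $(b,w)$ with $h=c\min\{\delta,\varepsilon^{\min(1,a)}\}$. Inverting $\Phi_1$ gives $\omega(u)\in\Omega$ with $H_1(u,\omega(u))=Z(u)$ and $|\omega(u)|\le C|Z-b|\le\delta$. Put $\hat x=R_{\omega(u)}\varphi(u)$ and $z=e(\hat x)$. Inverting $\Phi_2$ and using property 3 gives
$$\|\Delta\hat x\|\le C\big(|\Delta(b,w)|+|\Delta z|\big)\le C\Gamma_a|\Delta z|+C\varepsilon.$$
Lemma A.2 supplies the decoder, after rescaling $\varepsilon$.

**Step 3: Lower bound from latent dimension.** Suppose that an $L$-Lipschitz decoder has root-mean-square error at most $\varepsilon$. The set $A$ of parameters with error at most $C\varepsilon$ occupies at least half the cube. By Fubini's theorem, some slice with $(b,b')$ constant meets $A$ in $q$-volume at least $c$.

This subset of an encoder fiber has the covering property of Lemma A.3. The three steps of App. A.2 therefore give $L\ge c\,\Gamma_{q/k}$. This settles $k\le3$ and gives $L\ge c/\delta$ for every $k$.

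**Step 4: Lower bound from pose dimension.** Let $k>3$ and $r=\varepsilon/L$. By Step 3, $L\ge1$ and $r\le\delta$ when $\varepsilon_0,\delta_0$ are small. For a large constant $C_1$, define
$$G=\{(u,\omega):\ u\in[0,\sigma]^d,\ |\omega|\le2\delta,\ \|R_\omega\varphi(u)-g(H(u,\omega))\|\le C_1\varepsilon\}.$$
The residual is $CL$-Lipschitz in $\omega$. Hence $G$ contains a pose ball of radius $r$ over each $u\in A$, and $\mathrm{vol}\,G\ge cr^3$.

By Lemma A.1, points of $G$ with the same value of $H$ are within distance $C\varepsilon$. Integrating in the coordinates $\Phi_3$ gives $\mathrm{vol}\,G\le C\varepsilon^q\min(\varepsilon,\delta)^3$. Comparing the two estimates,
$$L\ge c\,\frac{\varepsilon^{1-q/3}}{\min(\varepsilon,\delta)}.$$
Together with $L\ge c/\delta$, this gives $L\ge c\,\Gamma_{q/3}$. □

## D Refinement by Descent

We first build paths to the codewords (D.1), then an AE that follows them (D.2), and then analyze its flow (D.3). Section D.4 proves part (b).

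### D.1 Paths to the codewords

Let $2\le k<d$, $a=(d-k)/k$, and $M=dk$. Take the base $B$, digits $\alpha_i(u)$, and classes from Lemma B.1 with $(n_1,n_2,\eta)=(d,k,\varepsilon)$.

Call $\beta\in[0,2B-1]^M$ a *partial word* if, for some index, all earlier entries are integers in $[B,2B-1]$ and all later entries vanish.

**Lemma D.1** *Any two partial words satisfy $|D_{d,B}(\Delta\beta)|\le CB^{d-k}|D_{k,4B}(\Delta\beta)|$.*

*Proof.* Put $\lambda_i=(4B)^{-\lceil i/k\rceil}$ and $X=|D_{k,4B}(\beta-\beta')|_\infty$. By Eq. (6), it suffices to show $|\Delta\beta_i|\lambda_i\le4X$ for all $i$.

Fix a residue class modulo $k$ on which the words differ, and let $i$ be its first differing index. For either word, the later terms of this class sum to a number in $[0,\lambda_i/2]$. If $|\Delta\beta_i|\ge1$, then $X\ge\frac12|\Delta\beta_i|\lambda_i$, and the claim holds throughout the class.

Otherwise one entry, say $\beta_i$, is not an integer, so $\beta$ vanishes after $i$. If $\beta'$ also vanishes at the later indices of this class, then $X\ge|\Delta\beta_i|\lambda_i$, and the claim holds again.

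In the remaining case, $k\ge2$ implies that $\beta'_1,\dots,\beta'_{i+1}$ are integers in $[B,2B-1]$. Consider coordinate $i+1$ modulo $k$. For $\beta$, its value is an integer multiple of $4B\lambda_{i+1}$. For $\beta'$, it is such a multiple plus a number in $[B\lambda_{i+1},2B\lambda_{i+1}]$. Thus $X\ge B\lambda_{i+1}\ge\lambda_i/4$. Every term $|\Delta\beta_l|\lambda_l$ in the original class is at most $\lambda_i$, which proves the claim. □

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,0]$ and one on $[1,\infty)$. For $\tau\le1$, set
$$\beta_i(u,\tau)=\chi(M\tau-i+1)\,(B+\alpha_i(u)),\qquad z=D_{k,4B}(\beta),\qquad y=D_{d,B}(\beta-B\mathbf 1).$$
Each $\beta(u,\tau)$ is a partial word. We have $z\in[0,\frac12]^k$, and $z=0$ for $\tau\le0$. By Eqs. (6)–(7), $z$ is $C$-Lipschitz in $(u,\tau)$ within each class. The map $y$ is bounded and smooth in $\tau$, with
$$|\partial_\tau y|\le C,\qquad|y-u|\le C(1-\tau)+C\varepsilon,\qquad|\Delta y|\le C\varepsilon^{-a}|\Delta z|.\tag{9}$$
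The last inequality is Lemma D.1.

### D.2 The autoencoder

We choose small constants $\gamma$, $\rho$, and $\sigma$, in this order and independently of $\varepsilon$. Require $3\rho\le\min(\delta,\theta_0/2)$. Unmarked constants are independent of all three. Constants $c_\gamma,C_\gamma$ may depend on $\gamma$, and $C_\delta$ may depend on all three.

**Patches and colors.** Parametrize each open $d$-simplex by a subset of $\mathbb R^d$, and cut it into patches by a grid of side $\sigma$. Rescaling the grid cube gives a coordinate $u(x)\in[0,1)^d$ on each patch. Extending and mollifying the inverse chart gives a smooth $C\sigma$-Lipschitz map $\varphi:\mathbb R^d\to\mathbb R^N$ for that patch, with $\|\varphi(u(x))-x\|\le\varepsilon$.

The color $j(x)$ records the simplex, the parity vector of the grid cube, and the class of $u(x)$. There are at most $C$ colors. Shapes of the same color in different patches are at least $c\sigma$ apart.

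Let $\nu(x)$ be the smaller of $\rho$ and the distance from $x$ to the complement in $\Sigma$ of its color class. In the charts, class boundaries lie in finitely many hyperplanes, so $\nu>0$ almost everywhere. From now on we consider only shapes with $\nu>0$.

**Pose regions.** Assign distinct unit vectors $v_j\in\mathbb R^3$ to the colors. Choose $\gamma<1/8$ so small that the cones
$$\mathcal K_j=\{\xi:\ |\xi^\perp|\le4\gamma\langle\xi,v_j\rangle\}$$
meet only at zero. Here $\perp$ denotes the component orthogonal to $v_j$. For a shape of color $j$, write
$$\xi=\omega+\nu v_j,\qquad r=|\omega-\rho v_j|,\qquad t=\frac r{\rho+\nu},\qquad W_x=\{\omega:\ \xi\in\mathcal K_j,\ t\le1\}.$$
On $W_x$ we have $|\omega|\le3\rho$. Its interior contains both zero and the ball $r\le2\gamma\rho$.

**Codes and reconstructions.** Fix a smooth function $S$ on $[0,1]$ with $S=1$ on $[0,\gamma/2]$, $-2\le S'<0$ on $(\gamma/2,1]$, and $S(1)=0$. Put $s=S(t)$ and $\tau=1-2t/\gamma$. Whenever $s<1$, we have $\tau<0$ and hence $z=0$.

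Number the patch–color pairs by $n\in\{1,\dots,K\}$, where $K\le C_\delta$. Set $p_n=(n,K-n,0,\dots,0)\in\mathbb R^k$. For $\omega\in W_x$, prescribe the code $\zeta$ and the reconstruction by
$$e(R_\omega x)=\zeta=s\,p_n+z(u,\tau),\qquad g(\zeta)=s\,\hat y,\qquad\hat y=R_{\rho v_j}\varphi(y(u,\tau)).\tag{10}$$
The following estimates show that both prescriptions are well defined and Lipschitz.

**Encoder bound.** By Lemma A.1, it suffices to show that $\zeta$ is $C_\delta$-Lipschitz in $(x,\omega)$. For the same patch and color, this follows from the formulas, since $\nu$ is 1-Lipschitz there. For the same color and different patches, the shapes are $c\sigma$-separated and the codes are bounded.

For different colors, first note that $r\ge\rho+\nu-|\xi|$, so
$$|\zeta|\le C_\delta s\le C_\delta(1-t)\le C_\delta|\xi|.$$
Both values of $\nu$ are at most $\|\Delta x\|$. Separation of the cones then gives
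$$|\xi|+|\xi'|\le C_\delta|\Delta\xi|\le C_\delta\big(|\Delta\omega|+2\|\Delta x\|\big),$$
which proves the bound.

**Decoder bound.** The identity $s=\min(1,\langle\zeta,\mathbf 1\rangle/K)$ gives $|\Delta s|\le C|\Delta\zeta|$. For equal $n$, it follows that $|\Delta z|\le C_\delta|\Delta\zeta|$. Equation (9) then gives $\|\Delta(s\hat y)\|\le C_\delta\varepsilon^{-a}|\Delta\zeta|$.

For different $n$, suppose $s\ge s'$. The first coordinates of $z,z'$ lie in $[0,s/2]$, so $|\Delta\zeta|\ge s/2-K|\Delta s|$. Consequently $\|\Delta(s\hat y)\|\le Cs\le C_\delta|\Delta\zeta|$.

Lemma A.2 with $\eta=0$ extends Eq. (10) to an AE of cost $C_\delta\varepsilon^{-a}$. The loss $\ell_x$ is smooth in the interior of $W_x$ away from $r=0$.

### D.3 Proof of Theorem 3(a)

Fix $x$ and put $\hat x=R_{\rho v_j}x$. By Eq. (9), a sufficiently small $\sigma$ ensures
$$\|\partial_r\hat y\|\le\rho^2,\qquad\|\hat y-\hat x\|\le\rho^2r+C_2\varepsilon$$
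for a constant $C_2$. We follow the flow until $r=r_1:=C_2\varepsilon/\rho^2$, taking $\varepsilon$ so small that $r_1<\gamma\rho/2$. Until then, $\|\hat y-\hat x\|\le2\rho^2r$.

Write $E=R_\omega x-s\hat y$, $J=\partial_\omega(R_\omega x)$, and $\mathbf r=(\omega-\rho v_j)/r$. Then
$$\nabla\ell_x=J^\top E+A\,\mathbf r,\qquad A=|\partial_rs|\,\langle E,\hat y\rangle-s\langle E,\partial_r\hat y\rangle.$$
Rotations preserve norms, so $\langle R_\omega x-\hat x,\hat x\rangle=-\frac12\|R_\omega x-\hat x\|^2$. Therefore
$$\langle E,\hat y\rangle=(1-s)\|\hat y\|^2+O(r^2+\rho^2r).\tag{11}$$

**Step 1: The flow stays in its cone.** Initially $r=\rho$ and $t\ge1/2$. While $t\ge\gamma$, we have $1-s\ge c_\gamma$, $|\partial_rs|\ge c_\gamma/\rho$, and $\partial_r\hat y=0$. Also $\|\hat y\|\ge c$ and $|J^\top E|\le C$. For small $\rho$, Eq. (11) gives $A\ge c_\gamma/\rho$, and hence $\dot r\le-c_\gamma/\rho$ after decreasing $c_\gamma$.

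The term $-A\mathbf r$ contributes $-A\omega^\perp/r$ to $\dot\omega^\perp$, which can only decrease $|\omega^\perp|$. Thus $|\omega^\perp|$ grows at rate at most $C$, and
$$|\xi^\perp|=|\omega^\perp|\le C_\gamma\rho(\rho-r),\qquad\langle\xi,v_j\rangle\ge\nu+\rho-r.$$
Choose $\rho$ with $C_\gamma\rho\le4\gamma$. Since $\nu>0$, the flow remains in the interior of $W_x$. It reaches $t=\gamma$ in bounded time.

**Step 2: The flow contracts.** For $t\le\gamma$, we have $r\le2\gamma\rho$ and $s\ge1/2$. Taylor's formula gives $R_\omega x-\hat x=rJ\mathbf r+O(r^2)$, and Lemma A.1 gives $\|J\mathbf r\|\ge c$. Since $R_\omega x$ is orthogonal to $J\mathbf r$,
$$\langle E,J\mathbf r\rangle=s\,\langle R_\omega x-\hat y,J\mathbf r\rangle\ge cr-C(r^2+\rho^2r).$$
Where $\partial_r\hat y\ne0$, we have $s=1$ and $\|E\|\le Cr$. Combining this with $|\partial_rs|\le2/\rho$ and Eq. (11) gives $A\ge-C(\gamma+\rho)r$. For small $\gamma$ and $\rho$,
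$$\dot r=-\langle E,J\mathbf r\rangle-A\le-cr.$$
The flow therefore remains in the ball $r\le2\gamma\rho$ and reaches $r_1$ within time $C_\delta\log(1/\varepsilon)$. There $s=1$ and $\|E\|\le Cr_1\le C_\delta\varepsilon$. Rescaling $\varepsilon$ proves the upper bound. Optimality follows from Step 1 of App. A.2. □

### D.4 Proof of Theorem 3(b)

We use the length bound of Daniilidis et al. (2015) for self-contracted curves, which need not be continuous. For finite sequences it reads as follows. If $x_1,\dots,x_n\in\mathbb R^N$ satisfy $\|x_l-x_j\|\le\|x_l-x_i\|$ whenever $i\le j\le l$, then
$$\sum_{i<n}\|x_{i+1}-x_i\|\le C_N\operatorname{diam}\{x_1,\dots,x_n\}.\tag{12}$$

Suppose that AEs with the stated property exist for arbitrarily small bounds $\eta$ on the angle and error. Along a pose path, the shape moves by at most $C\eta$. Its scalar code moves continuously from $e(x)$ to some $z_x$, and it first visits the intermediate values in order. Hence
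$$\|x-g(z_x)\|\le C\eta,\qquad\|x-g(z')\|\le\|x-g(z)\|+C\eta\tag{13}$$
whenever $z$ precedes $z'$ on the segment from $e(x)$ to $z_x$. For a fixed AE, the codes are bounded and Eq. (13) is preserved under limits. Every $x\in\Sigma_\square$ therefore has a code $z_x$ satisfying it.

Fix a small $r>0$. By Lemma A.3, some fiber $e^{-1}(z_0)$ contains at least $cr^{1-d}$ points that are $r$-separated. At least half have $z_x$ on the same side of $z_0$. After decreasing $c$, select $n=\lceil cr^{1-d}\rceil$ of these and order them by $|z_x-z_0|$. Equation (13) gives
$$\|x_l-x_j\|\le\|x_l-x_i\|+C\eta\qquad(i\le j\le l).$$

Let $\eta\to0$ with $r$ and $n$ fixed. By compactness, there is an $r$-separated sequence in $\Sigma$ satisfying these inequalities without the error term. Equation (12) gives $(n-1)r\le C$. For $d\ge3$, this fails when $r$ is sufficiently small. □
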